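# Self-triggered Network Coordination under One-sided Jamming: An Exact Graph Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge-based self-triggered consensus with ternary controls tolerates Denial-of-Service (DoS) on every connected graph, provided that DoS is limited in frequency and duration and affects both ends of a link at once. We keep the protocol and these limits, and let the two ends fail separately. Call a set of nodes *supported* if it can be ordered so that each node has at least as many earlier neighbors as neighbors outside the set. If the graph has no two disjoint supported sets, then under every such attack the disagreement falls at almost unit rate, up to a residual that does not depend on the initial state. Otherwise, periodic attacks of high duty cycle make the worst-case rate arbitrarily small. Conductance above $1/3$ implies the first case and edge expansion below $1$ implies the second. Both constants are best possible. If the edge expansion is below the inverse of the maximum degree, one periodic attack preserves an arbitrarily large disagreement forever, from an open set of initial states. On a tree with eight nodes, a single jamming pulse does so for suitable initial states.

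## I. Introduction

Agents that coordinate over a wireless medium are exposed to jamming, and guarantees against it are a basic part of cyber-physical security. A widely used model limits Denial-of-Service (DoS) only in average frequency and duration [3]. Senejohnny, Tesi and De Persis applied this model to the self-triggered ternary protocols of De Persis and Frasca [2], first for a shared channel [4] and then for links that fail independently [1]. They proved in [1] that a Persistency-of-Communication (PoC) condition on each link gives practical consensus in finite time on every connected graph. Later work on ternary coordination includes randomized transmission times [5] and malicious agents [6], in both cases with one control per node.

The protocol of [1] has a control and a clock at each end of each link, but its DoS model has one signal per link. The two ends therefore always act at the same times and with opposite signs, and the Lyapunov argument of [1] depends on this. Interference, however, acts at the receiver, so a jammer can deafen one end only. Acknowledgments do not restore the symmetry, because the last one can be lost [7]. In this paper we ask: *on which graphs does the protocol still work when the two ends of a link can fail separately?*

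For linear averaging the answer is every connected graph, since bounded times between successful transmissions suffice even when links are not reciprocal [8], [9]. For ternary controls the answer depends on the graph. Assuming PoC in each direction of each link, we prove the following.

1. The conclusion of [1] remains valid exactly on complete graphs (Proposition 1). We therefore call a graph *resilient* if large disagreements decay at a rate that does not depend on the attack, up to a residual that may.
2. A graph is resilient if and only if it has no two disjoint supported sets (Theorem 2).
3. If the nodes split into two sets satisfying a stronger condition, one periodic attack preserves arbitrarily large disagreements forever (Theorem 3). This covers all planar graphs that are large enough in terms of their maximum degree.
4. Conductance above $1/3$ implies resilience and edge expansion below $1$ excludes it. Both constants are sharp (Theorem 4).

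The closest result we know is that of Li, Wang and Li [10]. They characterize when all Filippov solutions of the continuous-time sign protocol reach consensus, if the two ends of a link may evaluate the sign differently at zero. Their condition involves two disjoint sets and is related to satisfactory partitions [11]. It does not give the answer for the self-triggered protocol (Section V-C). Conditions on pairs of disjoint sets also occur in consensus with malicious agents [12], and orderings of the kind used here occur in threshold models of contagion [13].

Section II recalls the protocol and Section III introduces one-sided DoS. The main results are in Section IV. Section V relates them to graph expansion and to earlier conditions. Section VI gives an example with a single DoS pulse, and Section VII concludes.

## II. Self-triggered consensus network

### A. System definition

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a connected undirected graph with $n\ge2$ nodes and $m$ links. Node $i$ has neighbor set $\mathcal N_i$ and degree $d^i$, and $d$ is the maximum degree. For $S\subseteq\mathcal I$, let $\partial S$ be the set of links with exactly one end in $S$, and let $\operatorname{vol}S=\sum_{i\in S}d^i$. The *edge expansion* and the *conductance* are

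$$
h=\min_S\frac{|\partial S|}{\min\{|S|,|\mathcal I\setminus S|\}},\qquad
\varphi=\min_S\frac{|\partial S|}{\min\{\operatorname{vol}S,\operatorname{vol}(\mathcal I\setminus S)\}},
$$

where $S$ ranges over the nonempty proper subsets of $\mathcal I$.

Each link $\{i,j\}$ gives two *arcs*, $(i,j)$ and $(j,i)$. On the arc $(i,j)$, node $i$ attempts to read $\mathcal D^{ij}=x^j-x^i$ at times $0=t^{ij}_0<t^{ij}_1<\cdots$. The states evolve by

$$
\dot x^i=\sum_{j\in\mathcal N_i}u^{ij}. \tag{1}
$$

Fix a sensitivity $\varepsilon>0$ and put $\Delta^{ij}=\varepsilon/(2(d^i+d^j))\le\varepsilon/4$. The control $u^{ij}$ is held constant on $[t_k^{ij},t_{k+1}^{ij})$. If the attempt at $t_k^{ij}$ succeeds and $|\mathcal D^{ij}(t^{ij}_k)|\ge\varepsilon$, then

$$
u^{ij}=\operatorname{sign}\mathcal D^{ij}(t_k^{ij}),\qquad
t^{ij}_{k+1}=t^{ij}_k+\frac{|\mathcal D^{ij}(t_k^{ij})|}{2(d^i+d^j)}. \tag{2}
$$

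In all other cases,

$$
u^{ij}=0,\qquad t^{ij}_{k+1}=t_k^{ij}+\Delta^{ij}. \tag{3}
$$

This is the protocol of [1]. We write $M(t)=\max_i x^i(t)$ and $r(t)=M(t)-\min_i x^i(t)$, and we call $r$ the *disagreement*.

### B. Basic properties of the solutions

The first part of the next lemma is from [1], [2].

**Lemma 1.** *Let $t\in[t_k^{ij},t_{k+1}^{ij})$.*

*(i) If $u^{ij}(t)\ne0$, then $u^{ij}(t)\mathcal D^{ij}(t)\ge|\mathcal D^{ij}(t_k^{ij})|/2\ge\varepsilon/2$.*

*(ii) If the attempt at $t_k^{ij}$ succeeded and $|\mathcal D^{ij}(t)|\ge3\varepsilon/2$, then $u^{ij}(t)=\operatorname{sign}\mathcal D^{ij}(t)$.*

*Proof.* Since $|\dot{\mathcal D}^{ij}|\le d^i+d^j$, (2) and (3) give

$$
|\mathcal D^{ij}(t)-\mathcal D^{ij}(t_k^{ij})|<\tfrac12\max\{|\mathcal D^{ij}(t_k^{ij})|,\varepsilon\}.
$$

Both claims follow. ∎

Solutions are piecewise affine. Except at isolated times, the derivative of a maximum or minimum of coordinates is therefore the derivative of a coordinate that attains it. By Lemma 1(i), the largest state never increases and the smallest never decreases. We shall also use the invariance of the system under $x\mapsto-x$.

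## III. One-sided Denial-of-Service

### A. DoS characterization

Each arc has its own DoS signal, a sequence of disjoint intervals that may be single points. An attempt fails exactly when it falls in one of these intervals. At other times the arc is *open*. We impose on each arc the limits that [1] imposes on each link.

**Assumption 1 (DoS frequency and duration).** For each arc there are $\eta^{ij}\ge1$, $\kappa^{ij}\ge0$, $\tau_f^{ij}>0$ and $\tau_d^{ij}>1$ with the following property. In any time interval of length $T$, at most $\eta^{ij}+T/\tau^{ij}_f$ DoS intervals begin, and the time under DoS is at most $\kappa^{ij}+T/\tau_d^{ij}$.

The DoS is *admissible* if, on every arc,

$$
\alpha^{ij}:=\frac1{\tau_d^{ij}}+\frac{\Delta^{ij}}{\tau_f^{ij}}<1.
$$

It is *symmetric* if the two arcs of every link have the same signal.

**Theorem 1 ([1, Theorem 2]).** *Under admissible symmetric DoS, every solution becomes constant in finite time, with $r<\varepsilon(n-1)$.*

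From now on symmetry is not assumed. For admissible DoS, put

$$
\Phi=\max_{(i,j)}\frac{\kappa^{ij}+(\eta^{ij}+1)\Delta^{ij}}{1-\alpha^{ij}},\qquad \Lambda=\Phi+\varepsilon .
$$

The PoC property [1, Proposition 2] holds on each arc: *a failed attempt is followed by a successful one within time $\Phi$.* To check this, drop the superscripts and suppose that $q+1$ consecutive attempts fail. They span an interval of length $q\Delta$, which meets at most $\eta+1+q\Delta/\tau_f$ DoS intervals. A DoS interval that covers a length $\lambda$ of it contains at most $1+\lambda/\Delta$ attempts. Hence $(1-\alpha)q\Delta\le\kappa+\eta\Delta$, and so $(q+1)\Delta\le\Phi$.

Large differences give long holding times, so DoS has little effect on them.

**Lemma 2.** *Let the DoS be admissible, let $\rho\ge3\varepsilon$, and let $J\subset[0,\infty)$ be an interval of length $\rho/(4d)$. If $|\mathcal D^{ij}|\ge\rho$ at some point of $J$, then $\mathcal D^{ij}$ has constant sign on $J$. Moreover, $u^{ij}$ equals this sign on $J$, except on a set of measure at most $3\Phi$ where it is zero.*

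*Proof.* Since $|\dot{\mathcal D}^{ij}|\le2d$, we have $|\mathcal D^{ij}|\ge\rho/2$ on $J$. Call a *blackout* a maximal interval running from a failed attempt to the next successful one. By Lemma 1(ii), $u^{ij}=\operatorname{sign}\mathcal D^{ij}$ on $J$ outside the blackouts. Each blackout has length at most $\Phi$. A successful attempt in $J$ is held for at least $\rho/(8d)=|J|/2$, so at most three blackouts meet $J$. ∎

### B. Examples

Suppose that an arc is open during one window of length $\omega\ge\varepsilon/2$ in each period $P>\omega$. Assumption 1 holds with $\eta^{ij}=2$, $\kappa^{ij}=\omega$, $\tau^{ij}_f=P$ and $1/\tau^{ij}_d=1-\omega/P$. Thus

$$
\alpha^{ij}\le1-\frac{\omega-\varepsilon/4}{P}. \tag{4}
$$

If $\omega\ge2\varepsilon$, the contribution of the arc to $\Phi$ is at most $2P$. An arc that is never jammed can be assigned the same parameters. All attacks in Section IV are of this periodic type, so the jammer observes neither states nor clocks.

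A single pulse at one instant is also admissible, with $\eta^{ij}=1$, $\kappa^{ij}=0$ and $\alpha^{ij}$ arbitrarily small. It is used in Section VI.

## IV. Consensus under one-sided DoS

### A. Loss of practical consensus

We first determine when Theorem 1 survives unchanged. The attack below, in which nodes shuttle between two extremes, follows the idea of Moreau's counterexample [9].

**Proposition 1.** *If $\mathcal G$ is complete, the conclusion of Theorem 1 holds under every admissible DoS. Otherwise, for every $R\ge\varepsilon$ there are an admissible periodic DoS with $\Phi\le20R$ and an initial state such that $r(t)=R$ for all $t$.*

*Proof.* Let $\mathcal G$ be complete and let $M_\infty=\lim M(t)$. Once $M<M_\infty+\varepsilon/4$, Lemma 1(i) shows that a node above $M_\infty-\varepsilon/4$ has no positive control. A node $a$ that attains the maximum at arbitrarily late times therefore decreases monotonically to $M_\infty$. Each nonzero control lowers it by at least $\varepsilon/(4d)$, so its controls are eventually zero. Likewise, some node $b$ eventually rests at the limit of the minimum. If $a\ne b$, a late successful attempt on $(a,b)$ shows that the two limits differ by less than $\varepsilon$. Hence eventually $r<\varepsilon$, and all controls vanish.

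Now let $a$ and $b$ be nonadjacent. Start them at $R$ and $0$, and start the other nodes in $[0,R]$. Repeat five slots of length $2R$, in which only the following arcs are open:

- slot 1: all arcs that do not start at $a$ or $b$;
- slot 2: the arcs that end at $a$;
- slot 3: the arcs that end or start at $a$;
- slots 4 and 5: as in slots 2 and 3, with $b$ in place of $a$.

By Section III-B, this DoS is admissible and $\Phi\le20R$.

Suppose that $a$ and $b$ have not yet moved. No control is held for longer than $R/4$. After that much time in slot 2, a neighbor $j$ of $a$ is driven by $u^{ja}\in\{0,1\}$ alone. Within a further time $\varepsilon/4+R$, it comes closer than $\varepsilon$ to $a$ and stays there. Every attempt of $a$ in slot 3 therefore gives a zero control. The same holds for $b$ in slot 5, so neither node ever moves. ∎

On a graph that is not complete, a residual disagreement of order $\Phi$ is thus unavoidable. It remains to ask what a fixed attack can do to disagreements much larger than $\Phi$. Write $[z]_+=\max\{z,0\}$.

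**Definition 1.** The graph $\mathcal G$ is *resilient* if there is $v>0$ with the following property. For every admissible DoS there is a constant $C$ such that

$$
r(t)\le[r(0)-vt]_++C
$$

for all initial states and all $t\ge0$.

If only symmetric DoS is allowed, every connected graph has this property (Remark 1).

### B. Supported sets and the rate of convergence

**Definition 2.** A nonempty set $A\subseteq\mathcal I$ is *supported* if its nodes can be ordered so that each has at least as many earlier neighbors in $A$ as neighbors outside $A$.

For $i\in U\subseteq A$, define the *surplus*

$$
s_U(i)=|\mathcal N_i\cap(A\setminus U)|-|\mathcal N_i\setminus A|.
$$

Then $A$ is supported if and only if every nonempty $U\subseteq A$ contains a node with $s_U\ge0$. For one direction, take the first node of $U$ in the order. For the other, build the order by repeatedly choosing such a node among those not yet listed.

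**Theorem 2 (Resilience).** *The graph $\mathcal G$ is resilient if and only if it has no two disjoint supported sets. More precisely:*

*(i) If there are no two such sets, then for every admissible DoS, every initial state and every $\gamma\in(0,1)$,*

$$
r(t)\le[r(0)-(1-\gamma)t]_++\Big(\frac{20md}{\gamma}\Big)^{n}(\Phi+\varepsilon). \tag{5}
$$

*(ii) If there are two such sets, then for every $\alpha\in(1/2,1)$ there is a periodic DoS with all $\alpha^{ij}\le\alpha$ that has the following property. For every $R>0$, some solution has $r(0)=R$ and*

$$
r(t)\ge R-2nd\varepsilon-8nd(1-\alpha)t\qquad\text{for all }t\ge0. \tag{6}
$$

*Proof of (i).* Put $K=20md/\gamma$. Fix a time $t\ge\Lambda K^{n-1}$ with $r(t)\ge\Lambda K^n$. We show that

$$
r(t)\le r(t-\tau)-(1-\gamma)\tau
\quad\text{for some }\tau\in\Big[\frac{\Lambda K}{4d},\,\Lambda K^{n-1}\Big]. \tag{7}
$$

Sort the states at time $t$ as $y_1\ge\dots\ge y_n$. Let $k$ be the least index with

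$$
y_k-y_{k+1}\ge\rho:=\Lambda K^k .
$$

It exists, since otherwise $r(t)<2\Lambda K^{n-1}$. Let $A$ consist of the $k$ highest nodes. By minimality of $k$, their states span at most $2\rho/K\le2\Lambda K^{n-2}$.

Define a set $B$ in the same way from the bottom. The two spans add up to less than $r(t)$, so $A$ and $B$ are disjoint. One of them is not supported, and by symmetry we may assume that it is $A$. Choose a nonempty $U\subseteq A$ with $s_U\le-1$ on $U$.

Let $\tau=\rho/(4d)$ and $J=[t-\tau,t]$, and put $\mu=\max_{i\in U}x^i$. Lemma 2 applies on $J$ to each of the at most $m$ arcs from $U$ to $\mathcal I\setminus A$. Their controls are $-1$ or $0$. Let $Z$ be the number of them that are $0$, so that $\int_JZ\le3m\Phi$.

At a node $i$ attaining $\mu$, the arcs into $U$ have nonpositive controls by Lemma 1(i). The arcs into $A\setminus U$ contribute at most $1$ each. Hence

$$
\dot\mu\le s_U(i)+Z\le-1+Z\quad\text{on }J.
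$$

Integrating gives

$$
M(t)\le\mu(t)+\frac{2\rho}K\le M(t-\tau)-\tau+3m\Phi+\frac{2\rho}K .
$$

Since $\Phi\le\rho/K=4d\tau/K$, the last two terms add up to at most $20md\tau/K=\gamma\tau$. The smallest state does not decrease, so (7) follows.

The function $r$ is nonincreasing. If $r(t)\ge\Lambda K^n$, we can therefore iterate (7) backward until the time falls below $\Lambda K^{n-1}$. This gives $r(t)\le r(0)-(1-\gamma)t+\Lambda K^{n-1}$, and (5) follows.

*Proof of (ii).* Let $A$ and $B$ be disjoint supported sets, ordered as in Definition 2. Put $P=\varepsilon/(4(1-\alpha))$. Each arc from a node to a later node of the same set is open only during the windows $[\ell P,\ell P+\varepsilon/2)$, $\ell=0,1,\dots$. No other arc is jammed. By (4), $\alpha^{ij}\le\alpha$. Start $A$ at $R$, $B$ at $0$, and the other nodes in $[0,R]$.

Let $\pi(i)$ be the position of $i$ in $A$, put $c=3\varepsilon/2$, and define

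$$
\nu(t)=\min_{i\in A}\big(x^i(t)+c\,\pi(i)\big).
$$

Let $i$ attain the minimum at time $t$. Its earlier neighbors are at least $c$ above it, so the arcs to them have control $+1$ by Lemma 1(ii). Since $A$ is supported, these arcs offset all arcs from $i$ that leave $A$. Thus $\dot x^i(t)\ge0$ unless $u^{ij}(t)=-1$ for some later node $j\in A$.

In that case $x^i(t)-x^j(t)\le cn$, because $i$ attains the minimum. By Lemma 1(i), the difference at the last attempt was at most $3n\varepsilon$. That attempt therefore took place less than $3n\varepsilon/4$ ago, and in an open window. Hence $t\in[\ell P,\ell P+n\varepsilon)$ for some $\ell$.

So $\dot\nu\ge0$ outside these intervals, and $\dot\nu\ge-d$ inside them. Since $\nu(0)=R+c$, the first node of $A$ satisfies

$$
x^i(t)\ge\nu(t)-c\ge R-nd\varepsilon(1+t/P).
$$

Symmetrically, the first node of $B$ stays at or below $nd\varepsilon(1+t/P)$. This proves (6).

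Finally, given $v>0$, choose $\alpha$ with $8nd(1-\alpha)<v$. The right side of (6) at $t=R/v$ is then unbounded in $R$, so $\mathcal G$ is not resilient. ∎

**Remark 1.** Under symmetric DoS, $u^{ij}=-u^{ji}$. In the proof of (i), take $A$ to be the smaller of the two sets and $\mu$ to be the mean state over $A$. The internal controls cancel, so $\mu(t)\le\mu(t-\tau)-h(\tau-3\Phi)$. Since $h\ge1/m$, the same estimates give (5) with rate $(1-\gamma)h$ on every connected graph. The slowdown in (ii) is therefore due to the loss of symmetry.

### C. Permanent disagreement

A stronger condition lets the jammer stop the decay altogether. A node that is pulled down can climb back by reading a higher neighbor. The jammer lets that neighbor read only after the climb is complete.

**Definition 3.** A nonempty set $A$ is *anchored* if every nonempty $U\subseteq A$ contains either a node with $s_U>0$, or a node $f$ such that $s_U\ge0$ at $f$ and at all neighbors of $f$ in $U$.

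**Theorem 3 (Permanent disagreement).** *Suppose that $\mathcal I$ is partitioned into two anchored sets $A$ and $B$. Then there is a DoS of period $2nd\varepsilon$, with all $\alpha^{ij}\le1-1/(3d)$, that has the following property. For every $R\ge10n\varepsilon$, there is a nonempty open set of initial states in $[0,R]^n$ from which, for all $t\ge0$,*

$$
x^i(t)>R-4n\varepsilon\quad(i\in A),\qquad x^i(t)<4n\varepsilon\quad(i\in B). \tag{8}
$$

*Proof.* We describe the construction for $A$. The construction for $B$ is the same after the reflection $x\mapsto R-x$.

*Blocks.* Put $U_1=A$. While $U_\ell$ is nonempty, choose a block $Q_\ell\subseteq U_\ell$ as follows, and put $U_{\ell+1}=U_\ell\setminus Q_\ell$.

- If some node has $s_{U_\ell}>0$, the block is one such node.
- Otherwise $s_{U_\ell}\le0$ on $U_\ell$. The block then consists of a node $f$ as in Definition 3, called a *hub*, and its neighbors in $U_\ell$, called its *satellites*. On this block $s_{U_\ell}=0$.

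*Attack.* Three kinds of arcs are never jammed: arcs to $B$, arcs to an earlier block, and arcs from a satellite to its hub. Call the other arcs starting in $A$ *secondary*. The secondary arcs of a hub lead to its satellites. A node that is not a hub has at most $d-1$ secondary arcs.

Divide the period into $2d$ slots of length $n\varepsilon$. The $k$-th secondary arc of a node that is not a hub is open in slot $2k-1$ only. The secondary arcs of hubs are open in slot $2d$ only. By (4), $\alpha^{ij}\le1-7/(16d)\le1-1/(3d)$.

*Initial states.* Put $b_\ell=R-4\varepsilon\ell$. Start the nodes of $Q_\ell$ anywhere in $[b_\ell,b_\ell+\varepsilon]$, with each hub at least as high as its satellites. These initial states form a set with nonempty interior.

*Invariance.* Suppose that (8) first fails at a finite time $T$. On $[0,T]$ the two sets are at least $2n\varepsilon$ apart. By Lemma 1(ii), every arc from $A$ to $B$ has control $-1$ there.

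Differences within $A$ are at most $4n\varepsilon$, so a control on an arc within $A$ is held for at most one slot length. A node that is not a hub therefore has at most one nonzero secondary control at a time. It has none in slots $2d-1$ and $2d$.

We prove by induction on $\ell$ that

$$
x^i(t)\ge b_\ell-3\varepsilon/2\qquad(i\in Q_\ell,\ t\in[0,T]). \tag{9}
$$

By the induction hypothesis, all earlier blocks stay at or above $b_\ell+5\varepsilon/2$. Whenever a node of $Q_\ell$ is at or below $b_\ell+\varepsilon$, its arcs to earlier blocks therefore have control $+1$.

Suppose first that the block is a single node $i$ with positive surplus. Then $\dot x^i\ge s_{U_\ell}(i)-1\ge0$ whenever $x^i\le b_\ell+\varepsilon$, and (9) follows.

Suppose next that the block has a hub $f$. A highest node $i$ of $U_\ell$ has $\dot x^i\le s_{U_\ell}(i)\le0$. Hence all of $U_\ell$ stays at or below $x^f(0)\le b_\ell+\varepsilon$. At each node of $Q_\ell$, the arcs to earlier blocks then cancel the arcs to $B$ exactly. In particular, $f$ does not move until one of its secondary controls becomes nonzero.

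Up to that time, consider a satellite $j$ and put $y=x^f-x^j\ge0$. Its velocity is $u^{jf}$ plus at most one secondary control. If $y\ge3\varepsilon/2$, then $u^{jf}=1$ and $\dot y\le0$. Thus $y\le3\varepsilon/2$ throughout.

In slots $2d-1$ and $2d$ we have $\dot y=-u^{jf}\le0$. Suppose that $y\ge\varepsilon$ during the first $\varepsilon$ time units of slot $2d-1$. Then $u^{jf}=1$ for at least $3\varepsilon/4$ of this time, which brings $y$ down to at most $3\varepsilon/4$, a contradiction. Hence $y<\varepsilon$ throughout slot $2d$.

This is the only slot in which the secondary arcs of $f$ are open, so their controls never become nonzero on $[0,T]$. Thus $f$ is constant, and (9) holds for the block.

There are at most $n-1$ blocks. So (9) and its counterpart for $B$ give (8) at time $T$, a contradiction. ∎

## V. Discussion and extensions

### A. Resilience and graph expansion

The two combinatorial conditions can often be decided from $h$ and $\varphi$. Parts (ii) and (iii) below use cut-reducing moves, a standard device for satisfactory partitions (see [11]).

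**Theorem 4.**

*(i) If $\varphi>1/3$, or if $\mathcal G$ has diameter at most $2$, then $\mathcal G$ is resilient.*

*(ii) If $h<1$, then $\mathcal G$ is not resilient.*

*(iii) If $h<1/d$, then Theorem 3 applies to $\mathcal G$.*

*(iv) There are resilient graphs with $h=1$. There are graphs with $\varphi$ arbitrarily close to $1/3$ to which Theorem 3 applies.*

*Proof.* (i) Summing the inequalities of Definition 2 shows that a supported set $A$ has at least $|\partial A|$ internal links. Hence $\operatorname{vol}A\ge3|\partial A|$. Of two disjoint supported sets, one has volume at most $m$, which forces $\varphi\le1/3$. Also, the first node of a supported set has all its neighbors in the set. The first nodes of two disjoint supported sets are therefore at distance at least $3$.

(ii) Start from a partition attaining $h$, with smaller side $S$. Moving a set $U$ from a side $A$ to the other side changes the number of cut links by $\sum_{i\in U}s_U(i)$. If $A$ is not supported, move a nonempty $U$ with $s_U\le-1$ on $U$. The cut shrinks by at least $|U|$. In total, at most $|\partial S|<|S|$ nodes are moved, so neither side becomes empty. The process ends with two supported sets.

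(iii) If a side $A$ is not anchored, there is a nonempty $U\subseteq A$ with $s_U\le0$ on $U$, in which every node has negative surplus or is adjacent to a node of $U$ that does. A node of negative surplus has a neighbor outside $A$, hence at most $d-1$ neighbors in $U$. So at least $|U|/d$ nodes have negative surplus, and moving $U$ shrinks the cut by at least $|U|/d$. In total, at most $d|\partial S|<|S|$ nodes are moved. The process ends with two anchored sets.

(iv) A star has $h=1$ and diameter at most $2$.

For the second claim, join two nodes $z$ and $z'$ by $k$ internally disjoint paths $z,b_l,b_l',z'$. Attach a leaf $a$ to $z$ and a leaf $a'$ to $z'$. Then $m=3k+2$.

A cut that separates $z$ from $z'$ has at least $k$ links. For any other cut, each component of the side that avoids $z$ and $z'$ has a boundary of at least half its volume. Hence $\varphi\ge k/(3k+2)$, with equality for the set $A=\{a,z,b_1,\dots,b_k\}$.

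This set is anchored. If $a\in U$, take $f=a$. If $a\notin U$ and $z\in U$, then $s_U(z)>0$. Otherwise $U$ consists of pairwise nonadjacent nodes of zero surplus. The complement of $A$ is anchored by symmetry. ∎

By (iii), Theorem 3 applies to paths with at least $6$ nodes and to cycles with at least $10$ nodes. A planar graph can be split into two nonadjacent parts of at most $2n/3$ nodes each by removing at most $2\sqrt{2n}$ nodes [14]. It therefore has $h=O(d/\sqrt n)$, and Theorem 3 applies once $n$ exceeds a constant multiple of $d^4$.

The simulations of [1] use a $4$-regular graph. Every $4$-regular graph has a bisection with at most $(2/5+o(1))n$ links as $n\to\infty$ [15]. By (ii), no sufficiently large $4$-regular graph is resilient.

### B. Size of the residual disagreement

The residual in (5) is exponential in $n$. When the conductance is bounded away from $1/3$ from above, a logarithmic factor suffices.

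**Proposition 2.** *There is an absolute constant $C_0$ with the following property. If $\varphi\ge1/3+\sigma$ with $\sigma>0$, then under every admissible DoS every solution satisfies*

$$
r(t)\le[r(0)-\sigma t/2]_++C_0\,d^2\sigma^{-3}(\Phi+\varepsilon)\log n .
$$

*Proof.* See the Appendix. ∎

### C. Comparison with classic connectivity conditions

In Theorem 3, every arc is open for a fixed fraction of every period, and the links between the two groups are never jammed. Linear averaging converges under such connectivity [8], [9]. The difference comes from saturation: a ternary control pulls no harder across a gap of size $R$ than across a gap of size $2\varepsilon$.

One might instead model one-sided failures by a differential inclusion, in which the two signs on a link are chosen independently when the states coincide. This is the setting of [10]. For unit weights and no disturbance, the criterion of [10] gives solutions without consensus whenever there are two disjoint sets in which every node has at least as many neighbors inside its set as outside.

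Every supported set has this property, but the converse fails. Two complete graphs on $q\ge3$ nodes joined by a perfect matching satisfy that condition. This graph has diameter $2$, so it is resilient by Theorem 4. The reason is Lemma 1(i). In the self-triggered protocol a node is only pulled up by a strictly higher neighbor, so the nodes of a group cannot hold one another up in a cycle. This is why Definition 2 requires an order.

## VI. An example with a single DoS pulse

The attacks of Section IV have large duty cycles. On some graphs, the loss of six packets is enough.

Consider the tree with two adjacent nodes $b$ and $b'$, each carrying three leaves. Take $\varepsilon=10$, so that $\Delta^{ij}=1$ on the links to the leaves. Fix $R\ge40$ and $\zeta\in[0,1/10]$, and put $y_0=45/4+\zeta$. Start the leaves of $b$ at $R$ and $b$ at $R-y_0$. Start the leaves of $b'$ at $0$ and $b'$ at $y_0$. Jam the six arcs starting at the leaves at the instant $t=0$, and never jam again.

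We claim that no leaf ever moves, so that $r(t)=R$ for all $t$. By symmetry it suffices to follow $y=R-x^b$ while the leaves are at rest.

As long as $y\le y_0$, we have $x^b-x^{b'}\ge15$ and hence $u^{bb'}=-1$. The three arcs from $b$ to its leaves act together. If they read $y\ge10$, then $\dot y=-2$ for a time $y/10$, which multiplies $y$ by $4/5$. Otherwise $\dot y=1$ for one time unit.

After one step of each kind, we have $y=10+\zeta_0$ at time $T_0=17/8+\zeta/10$, where $\zeta_0=4\zeta/5$. From then on, one step of the first kind is always followed by two of the second. Thus $y$ has peaks of height $10+\zeta_k$ at times $T_k$, where

$$
\zeta_{k+1}=\tfrac45\zeta_k,\qquad T_{k+1}=T_k+3+\zeta_k/10 .
$$

It follows that $T_k-3k\in[17/8,\,17/8+\zeta/2]$.

We have $y(1)=37/4+\zeta<10$. For $t\ge1$, the inequality $y\ge10$ holds only on the intervals

$$
[T_k-\zeta_k,\,T_k+\zeta_k/2]\subset(3k+2,\,3k+3).
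$$

The leaves make their attempts at integer times, so they always read a difference below $\varepsilon$. This proves the claim.

Had the pulse hit both ends of each of these links, Theorem 1 would have applied. The one-sided pulse shifts the two clocks of a link against each other, and the protocol never realigns them.

The example also shows that the hypothesis of Theorem 3 is not necessary. Definition 3 with $U=A$ shows that an anchored set contains a ball of radius $2$, and this tree has no two disjoint balls of that radius.

## VII. Concluding remarks

We studied the edge-based self-triggered protocol of [1] when the two ends of a link can be jammed separately. Under PoC on every arc, large disagreements decay at a rate independent of the attack exactly when the graph has no two disjoint supported sets. Conductance above $1/3$ is sufficient for this, and edge expansion at least $1$ is necessary. On graphs with edge expansion below $1/d$, a fixed periodic attack preserves arbitrarily large disagreements.

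Two questions remain open. Theorem 3 gives only a sufficient condition for permanent disagreement, and Section VI suggests that an exact one must involve the phases of the clocks. We also do not know whether the residual in (5) can be made polynomial in $n$ on every resilient graph.

## Appendix

*Proof of Proposition 2.* We use an exponential potential, as in the analysis of local load balancing on expanders [16]. Since $\varphi\le1$, we have $\sigma\le2/3$. Put

$$
\beta=\frac\sigma8,\quad \tau=\frac{3\Lambda}\beta,\quad \rho=4d\tau,\quad
\vartheta=\frac\beta\rho,\quad L=\frac1\vartheta\log\frac{12m}\sigma,
$$

and let $V(t)=\sum_ie^{\vartheta x^i(t)}$.

We first show that if, at time $t_0$, the nodes above $M(t_0)-L$ have volume at most $m$, then

$$
V(t_0+\tau)\le e^{-\vartheta\sigma\tau}V(t_0). \tag{10}
$$

Let $f_i=e^{\vartheta x^i(t_0)}$. Let $F^+$ and $F^-$ be the sums, over all links $\{i,j\}$, of $\max\{f_i,f_j\}$ and $\min\{f_i,f_j\}$. Put $F=F^++F^-=\sum_id^if_i$, so that $F\ge V(t_0)$. On $[t_0,t_0+\tau]$, each $e^{\vartheta x^i}$ stays within a factor $e^{\beta/4}$ of $f_i$.

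By Lemma 1(i), only the lower end of a link can have a positive control. On a link with $|\mathcal D^{ij}(t_0)|\ge\rho$, Lemma 2 shows that the upper end has control $-1$ for a time at least $(1-\beta)\tau$. On every other link, $\max\{f_i,f_j\}\le e^\beta\min\{f_i,f_j\}$. Hence

$$
\begin{aligned}
\frac{V(t_0+\tau)-V(t_0)}{\vartheta\tau}
&\le e^{\beta/4}F^--e^{-\beta/4}(1-\beta)\big(F^+-e^\beta F^-\big)\\
&\le 2F^--F^++2\beta F .
\end{aligned} \tag{11}
$$

Let $z_0=e^{\vartheta(M(t_0)-L)}$, so that $z_0\le\sigma F/(12m)$. For $z\ge z_0$, the set $S_z=\{i:f_i>z\}$ has volume at most $m$. Therefore

$$
F^+-F^-\ge\int_{z_0}^\infty|\partial S_z|\,dz\ge\varphi(F-2mz_0)\ge\Big(\frac13+\frac{5\sigma}6\Big)F .
$$

Since $2F^--F^+=\frac12F-\frac32(F^+-F^-)$, the right side of (11) is at most $-\sigma F$. This proves (10).

Let $\tau'$ be the least multiple of $\tau$ that is at least $2\log n/(\vartheta\sigma)$. Suppose that $t\ge\tau'$ and $r(t)\ge2(L+d\tau')$. At time $t$, either the nodes above the midpoint of the range or those below it have volume at most $m$. By symmetry, assume the former.

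If $t_0\in[t-\tau',t]$ and $x^i(t_0)>M(t_0)-L$, then $x^i(t)>M(t)-L-d\tau'$. Node $i$ is thus above the midpoint at time $t$. So (10) applies to each of the consecutive intervals of length $\tau$ in $[t-\tau',t]$. Using $e^{\vartheta M}\le V\le ne^{\vartheta M}$, we obtain

$$
M(t)\le M(t-\tau')+\frac{\log n}\vartheta-\sigma\tau'\le M(t-\tau')-\frac{\sigma\tau'}2 .
$$

Hence $r(t)\le r(t-\tau')-\sigma\tau'/2$. Iterating backward as in Theorem 2 gives, for all $t\ge0$,

$$
r(t)\le[r(0)-\sigma t/2]_++2(L+d\tau').
$$

Finally, $1/\vartheta=768\,d\Lambda/\sigma^2$. Both $L$ and $\tau'$ are therefore at most an absolute constant times $d\Lambda\sigma^{-3}\log n$. ∎
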